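# HOW FAR FROM 2-ALTERNATING IS A CAPACITY THAT IS SYMMETRIC WITHIN STRATA?

Claude

*Autonomous unpublished manuscript*

A symmetric, coherent capacity is within a factor 2 of a 2-alternating one. We determine the corresponding factors when a coherent capacity on $[0,1]$ depends only on the Lebesgue measure of a set within each of $d$ strata. For approximation from above, the best factor is exactly $d+1$. For approximation from below, it is asymptotic to $2d^2$. The largest ratio of the Choquet integral of a nonnegative function to its upper expectation is asymptotic to $d^2$. For continuous capacities, this ratio is the factor by which the Huber–Strassen theorem fails for one observation. The quadratic lower bounds come from two-way tables with fixed margins.

*Key words and phrases.* Choquet integral, least favorable pairs, partial symmetry, upper probabilities, 2-alternating capacities.

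## 1. Introduction

Let $\mu$ be Lebesgue measure on the Borel sets $\mathcal B$ of $\Omega=[0,1]$. By a *capacity* we mean a monotone set function $C$ on $\mathcal B$ with $C(\emptyset)=0$ and $C(\Omega)=1$. Write $M(C)$ for the set of probability measures $P\le C$. The capacity is *coherent* if it is the upper envelope of $M(C)$, and *continuous* if $C(A)\to0$ as $\mu(A)\to0$. It is *2-alternating* if
$$C(A\cup B)+C(A\cap B)\le C(A)+C(B),\qquad A,B\in\mathcal B. \tag{1}$$

Divide $\Omega$ into intervals $S_1,\dots,S_d$ of equal length, called *strata*. Put $\mu_i=\mu(\cdot\mid S_i)$ and $x(A)=(\mu_1(A),\dots,\mu_d(A))$. We call $C$ *$d$-symmetric* if $C(A)=F(x(A))$ for some function $F$, its *distribution function*. Null sets then have capacity zero, so singular priors are excluded. Such capacities describe classes of priors that distinguish between strata but not between equally large parts of one stratum. The finite version is due to Miranda, Grabisch and Gil (2002).

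Kadane and Wasserman (1996) studied the case $d=1$. There, coherence corresponds to a doubly star-shaped $F$, and (1) to a concave $F$. They closed by asking for a measure of the failure of (1) that would quantify the failure of the theorem of Huber and Strassen (1973) and of Bayes' theorem for capacities. We take up the Huber–Strassen part of this question, and we ask how quickly the answer deteriorates as symmetry is weakened.

Let $\kappa^+(C)$ be the infimum of the $k$ for which some 2-alternating capacity $D$ satisfies $C\le D\le kC$. Define $\kappa^-(C)$ in the same way using $D\le C\le kD$. No symmetry is required of $D$. Let $\gamma(C)$ be the least $k$ such that
$$\int_0^\infty C(X>t)\,dt\le k\sup_{P\in M(C)}\int X\,dP \tag{2}$$
for all simple $X\ge0$. Denote the suprema of these indices over coherent, $d$-symmetric capacities by $\kappa_d^+$, $\kappa_d^-$ and $\gamma_d$. All three equal 2 when $d=1$. We prove that $\kappa_d^+=d+1$ for every $d$ and that, for $d\ge4$,
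$$2d^2-16d^{3/2}\le\kappa_d^-\le 2d^2,\qquad d^2-8d^{3/2}\le\gamma_d\le d^2+O(d^{3/2}\log d). \tag{3}$$

The factor 2 for one stratum is not new. It is the classical bound on the least concave majorant of a quasi-concave function [Bennett and Sharpley (1988), Chapter 2]. Ezra, Feldman, Roughgarden and Suksompong (2017) prove it, with its sharpness, for symmetric functions on finite sets. Fröhlich and Williamson (2024) connect this part of function space theory with upper probabilities. Without symmetry, envelopes of measures on $n$ points can be a factor of order $\sqrt n$ away from every function satisfying (1) [Badanidiyuru et al. (2012)]. Montes, Miranda and Vicig (2018) compute outer approximations on finite spaces by linear programming.

Applying the classical bound in each stratum gives only $\kappa_d^+\le2d$. It gives no bound on $\kappa^-_d$ or $\gamma_d$, because a measure below $C$ need not lie below a *probability* in $M(C)$. Full symmetry removes this obstacle; compare Biswas, Parthasarathy, Potters and Voorneveld (1999). By (3), with $d$ strata it costs another factor of order $d$. We know of no earlier bounds on $\kappa_d^-$ or $\gamma_d$ for $d>1$.

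Section 2 identifies $\gamma$ with the loss in the Huber–Strassen theorem (Theorem 2.1). Section 3 computes $\kappa_d^+$ (Theorem 3.1). Section 4 contains the main construction, which gives the lower bounds in (3) (Theorem 4.1). Section 5 proves the matching upper bounds (Theorem 5.1), and Section 6 lists what remains open.

## 2. Chains and least favorable pairs

No symmetry is assumed in this section. For continuous, coherent $C$, the densities of $M(C)$ form a closed, convex, uniformly integrable subset of $L^1(\mu)$. Thus $M(C)$ is weakly compact.

Consider testing between continuous, coherent capacities $C_0$ and $C_1$ from one observation. With weight $\lambda>0$ on the first error, the minimax risk is
$$r(\lambda)=\inf_{0\le\psi\le1}\Big\{\lambda\sup_{P\in M(C_0)}\int\psi\,dP+\sup_{P\in M(C_1)}\int(1-\psi)\,dP\Big\}.$$
For $Q_j\in M(C_j)$ with densities $q_j$, let
$$r(\lambda;Q_0,Q_1)=\inf_A\{\lambda Q_0(A)+Q_1(A^c)\}=\int\min(\lambda q_0,q_1)\,d\mu\le r(\lambda).$$
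Call the pair *$k$-least favorable* if $r(\lambda)\le k\,r(\lambda;Q_0,Q_1)$ for all $\lambda>0$. For 2-alternating capacities, the Huber–Strassen theorem supplies a pair with $k=1$.

**THEOREM 2.1.** *For a continuous, coherent capacity $C_0$ and $k\ge1$, the following are equivalent:*

(i) *$\gamma(C_0)\le k$.*

(ii) *A $k$-least favorable pair exists for every continuous, coherent $C_1$ with $\gamma(C_1)\le k$.*

(iii) *A $k$-least favorable pair exists whenever $C_1$ is an absolutely continuous probability measure.*

The proof uses two standard facts. A *chain* is a finite family of Borel sets totally ordered by inclusion.

**LEMMA 2.1.** *If $D$ is continuous and 2-alternating, then on any chain some $P\in M(D)$ agrees with $D$. In particular, $D$ is coherent.*

PROOF. In a finite algebra containing the chain, refine it to a maximal chain. The increments of $D$ define a probability below $D$ on that algebra [Shapley (1971)]. As the algebra increases, take a setwise cluster point. It is finitely additive, lies below $D$ and agrees with $D$ on the chain. Continuity of $D$ makes it countably additive. □

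**LEMMA 2.2.** *Let $C$ be continuous and coherent. Then $\gamma(C)\le k$ if and only if, for every chain, some $P\in M(C)$ satisfies $kP\ge C$ on the chain. Consequently $\gamma(C)\le\kappa^-(C)$.*

PROOF. The chain property, applied to the level sets of $X$, gives (2). Suppose it fails for $A_1,\dots,A_n$. The compact convex set $\{(P(A_t))_t:P\in M(C)\}$ then misses the orthant $\{z:kz_t\ge C(A_t)\text{ for all }t\}$. A strictly separating functional has coefficients $c_t\ge0$, and $X=\sum c_t1_{A_t}$ violates (2). The last assertion follows from Lemma 2.1. □

PROOF OF THEOREM 2.1. (i) implies (ii). Fix a finite algebra $\mathcal A$ with $n$ atoms, and let $K_j$ be the set of restrictions of $M(C_j)$ to $\mathcal A$. To $(z,p_0,p_1)\in[0,1]^n\times K_0\times K_1$ assign all $(z',p_0',p_1')$ in the same set such that

- $z'(a)(p_0(a)+p_1(a))=p_1(a)$ for every atom $a$;
- $kp_0'(A)\ge C_0(A)$ and $kp_1'(A^c)\ge C_1(A^c)$ for every upper level set $A=\{z>t\}$.

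The values are convex, and they are nonempty by Lemma 2.2. The graph is closed, because an upper level set of $z$ is also an upper level set of every vector near $z$. Kakutani's theorem gives a fixed point.

At this point the set $A=\{z>\lambda/(1+\lambda)\}$ minimizes $\lambda p_0(B)+p_1(B^c)$ over $B\in\mathcal A$. Therefore
$$k\{\lambda p_0(B)+p_1(B^c)\}\ge\lambda C_0(A)+C_1(A^c)\ge r(\lambda)$$
for all $B\in\mathcal A$ and $\lambda>0$. Hence the weakly closed subsets of $M(C_0)\times M(C_1)$ defined by $k\{\lambda Q_0(B)+Q_1(B^c)\}\ge r(\lambda)$ have the finite intersection property. Any pair in their intersection is $k$-least favorable.

(ii) implies (iii), since a probability measure has $\gamma=1$.

(iii) implies (i). Given $A_1\subset\dots\subset A_n$, choose $P_t\in M(C_0)$ with $P_t(A_t)=C_0(A_t)$, and let $p_t$ be its density. Let $\tau(\omega)$ be the first $t$ with $\omega\in A_t$, or $n+1$ if there is none. For $0<\delta<1$, let $Q_1$ have density $q_1=c\,\delta^{2\tau}\sum_t p_t$, where $c$ is the normalizing constant.

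Take $\lambda=c\,\delta^{2t+1}$. On $A_t$ we have $q_1\ge\lambda p_t$, so $r(\lambda)\ge\lambda C_0(A_t)$. Also $Q_1(A_t^c)\le\lambda n\delta$. A $k$-least favorable $Q_0$ thus satisfies $C_0(A_t)\le k(Q_0(A_t)+n\delta)$ for every $t$. Let $\delta\to0$ and use compactness and Lemma 2.2. □

## 3. Distribution functions and approximation from above

A *profile* is a family $G=(G_1,\dots,G_d)$ of continuous, concave, nondecreasing functions on $[0,1]$ with $G_i(0)=0$ and $\sum G_i(1)=1$. Write $G(x)=\sum G_i(x_i)$ and $D_G(A)=G(x(A))$. A concave function of a measure satisfies (1), so $D_G$ is a continuous, 2-alternating capacity.

An absolutely continuous probability $P$ has the profile
$$G_{P,i}(t)=\max\{P(A):A\subset S_i,\ \mu_i(A)=t\},$$
obtained by integrating the decreasing rearrangement of its density in each stratum [Kadane and Wasserman (1996), Lemma 2.1].

Let $C$ be coherent and $d$-symmetric, and let $\mathcal G$ be the set of profiles $G\le F$. Since $P\in M(C)$ if and only if $G_P\le F$, we have $F=\sup_{G\in\mathcal G}G$. Put $\varphi_i(t)=F(te_i)=\sup_{\mathcal G}G_i(t)$, where $e_i$ is the $i$th unit vector. Then $\varphi_i$ is nondecreasing, $\varphi_i(t)/t$ is nonincreasing and
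$$\max_i\varphi_i(x_i)\le F(x)\le\sum_i\varphi_i(x_i). \tag{4}$$
Also $|G_i(s)-G_i(t)|\le\varphi_i(|s-t|)$ for $G\in\mathcal G$. So if $C$ is continuous, then $\mathcal G$ is compact in the uniform norm, the suprema are attained and $F$ is continuous.

**LEMMA 3.1.** *The suprema $\kappa_d^+$, $\kappa_d^-$ and $\gamma_d$ are unchanged if only continuous capacities are admitted.*

PROOF. For finite, nonempty $\mathcal H\subset\mathcal G$, the capacity $C_{\mathcal H}=\max_{G\in\mathcal H}D_G$ is continuous, coherent and $d$-symmetric. These capacities increase setwise to $C$. If each has a 2-alternating approximant with factor $k$, a setwise cluster point of the approximants serves for $C$. Inequality (2) also passes to the limit, because $X$ is simple and $M(C_{\mathcal H})\subset M(C)$. □

**THEOREM 3.1.** *For every $d\ge1$, $\kappa_d^+=d+1$.*

PROOF. Let $C$ be continuous. For $v>0$, let $b_i(v)=\max\{t:\varphi_i(t)\le v\}>0$ and $\sigma_i(v)=\varphi_i(b_i(v))/b_i(v)$. Each $\sigma_i$ is nonincreasing in $v$. Moreover,
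$$\varphi_i(t)\le\max\{v,\sigma_i(v)t\}\ \text{ for all }t,\qquad \sigma_i(v)t\le v\ \text{ if }\varphi_i(t)\le v.$$

Suppose $F(y)\le v$. We claim that, for $G\in\mathcal G$ and all $x$,
$$G_i(x_i)-G_i(y_i)\le v+\sigma_i(v)(x_i-y_i).$$
If $x_i\le y_i$, the left side is nonpositive and the right side is nonnegative. If $x_i>y_i$, concavity bounds the left side by $(1-y_i/x_i)\varphi_i(x_i)\le\max\{v,\sigma_i(v)(x_i-y_i)\}$. This proves the claim. Summing over $i$, using $G(y)\le v$ and maximizing over $G$, we get
$$F(x)\le(d+1)v+\sigma(v)\cdot(x-y). \tag{5}$$

Define $a(v)=\max_x\{F(x)-\sigma(v)\cdot x\}$ and the measure $\ell_v=\sum\sigma_i(v)\mu_i$. Set $a(\infty)=1$, $\ell_\infty=0$ and
$$D(A)=\inf_{0<v\le\infty}\{a(v)+\ell_v(A)\}.$$
Clearly $D$ is monotone and $C\le D\le1$. By (5), $D(A)\le(d+1)v$ whenever $v>C(A)$. Hence $D$ is a capacity with $D\le(d+1)C$. For $u\le v$ we have $\ell_u\ge\ell_v$, and so
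$$\ell_u(A)+\ell_v(B)\ge\ell_u(A\cap B)+\ell_v(A\cup B).$$
Add $a(u)+a(v)$, argue symmetrically for $u>v$ and take infima. This gives (1) for $D$; the step is an instance of the minimization principle of Topkis (1978).

For the lower bound, let
$$C_n(A)=\min\Big\{1,\ \max\big[n\mu_1(A),\dots,n\mu_d(A),\ \mu(A)+\min(n^{-1},n^2\mu(A))\big]\Big\}.$$
This is $d$-symmetric. It is the maximum of $d+1$ continuous, 2-alternating capacities, so it is coherent. Let $D\ge C_n$ be 2-alternating. Choose $B_0$ with $\mu_i(B_0)=n^{-3}$ for all $i$, so that $D(B_0)\ge1/n$. Choose $E_i\subset S_i$ with $\mu_i(E_i)=1/n$, so that $D(E_i)=1$.

Cut each $E_i$ into $n$ equal pieces. By (1), the gains in $D$ from adding these pieces separately to $B_{i-1}$ sum to at least $1-D(B_{i-1})$. Add the best piece to obtain $B_i$. Then
$$D(B_d)\ge1-(1-1/n)^{d+1},\qquad C_n(B_d)\le n^{-1}+2n^{-2}.$$
The ratio of these bounds tends to $d+1$. □

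**REMARK 3.1.** The same example gives $\kappa_1^-\ge\gamma_1\ge2$. Let $d=1$ and $B_0\subset E_1$. Suppose $P\in M(C_n)$ satisfies $kP\ge C_n$ on this chain. Adding the best piece of $E_1$ to $B_0$ produces a set of probability at least $(1-1/n)P(B_0)+P(E_1)/n\ge(2-1/n)/(nk)$. Its capacity is at most $n^{-1}+2n^{-2}$. Let $n\to\infty$.

## 4. Tables with fixed margins

Theorem 3.1 suggests that the other two indices might also grow linearly in $d$. They do not.

**THEOREM 4.1.** *If $q\ge1$ is an integer and $(q+1)^2\le d$, then*
$$\gamma_d\ge q^3(q+1),\qquad \kappa_d^-\ge2q^3(q+1).$$

Taking $q=\lfloor\sqrt d\rfloor-1\ge\sqrt d-2$ gives the lower bounds in (3).

The construction attaches a different scale to each interior cell of a table. A prior can concentrate mass at that scale outside the cell's row only by carrying a surplus in the cell, and the total surplus is fixed.

Label $(q+1)^2$ of the strata as cells $(a,c)$, where $0\le a,c\le q$. Call a cell *interior* if $a,c\ge1$. Number the strata so that the interior cells are $j=1,\dots,n$, where $n=q^2$. For an interior cell $j=(a,c)$, let $N_j$ be the set of the $m=q(q+1)$ cells outside row $a$, and put
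$$Q_j=\mu+\frac1{2d}\big(\mu_{(a,c)}-\mu_{(a,0)}-\mu_{(0,c)}+\mu_{(0,0)}\big).$$
Every stratum has $Q_j$-mass at least $1/(2d)$.

Fix $0<\varepsilon<1/(2d)$. For $1\le j\le n$ and $1\le r\le m$, let
$$v_j=\varepsilon^{(m+1)j},\qquad t_j=\varepsilon^{2j}v_j,\qquad V_{jr}=\varepsilon^{-r}v_j .$$
The $V_{jr}$ are distinct positive integer powers of $\varepsilon$. Let $i$ be the $r$th cell of $N_j$. Take initial intervals $J_{jr}\subset I_{jr}$ of $S_i$ with $\mu_i(J_{jr})=\varepsilon t_j$ and $\mu_i(I_{jr})=\varepsilon^{-r}t_j$. The *generators of class $j$* are the $2m$ measures
$$Q_j+V_{jr}\{\mu(\cdot\mid I_{jr})-\mu_i\},\qquad Q_j+v_j\{\mu(\cdot\mid J_{jr})-\mu_i\}.$$
Each moves mass at most $\varepsilon$ into a spike within one cell, so each is a probability. Let $C$ be the maximum of $D_{G_P}$ over all generators $P$. It is continuous, coherent and $d$-symmetric, and
$$C(I_{jr})\ge V_{jr},\qquad C(J_{jr})\ge v_j. \tag{6}$$

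All generators agree with $\mu$ on each row and each column. They all give mass $n/d+1/(2d)$ to the union of the interior cells. For each of these sets $Y$ we have $C(Y)+C(Y^c)=1$, so every $P\in M(C)$ assigns the same masses. In particular,
$$\sum_{j=1}^n w_j(P)=1,\qquad\text{where } w_j(P)=2dP(S_j)-2. \tag{7}$$

**LEMMA 4.1.** *We have $C(I_{jr})\le2V_{jr}$. Moreover, every $P\in M(C)$ satisfies*
$$\sum_{j=1}^n\sum_{i\in N_j}\frac{G_{P,i}(t_j)}{v_j}\le1+n(2d+2)\varepsilon. \tag{8}$$

PROOF. Fix $j$. Let $W$ lie in the cells of $N_j$, with $\mu_i(W)\le t_j$ for all $i$. Let $R$ be a generator of class $l$. We have $Q_l(W)\le t_j\le\varepsilon v_j$. The spike of $R$ contributes to $R(W)$ as follows.

- If $l>j$, its whole mass is at most $\varepsilon^{-m}v_{j+1}=\varepsilon v_j$.
- If $l<j$, its density with respect to the relevant $\mu_i$ is at most $\varepsilon^{-2l-1}\le\varepsilon^{1-2j}$. It therefore contributes at most $\varepsilon v_j$.
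- If $l=j$, it has either density $\varepsilon^{-2j}$ or mass $v_j$. It therefore contributes at most $v_j$.

Thus
$$R(W)\le(1_{\{l=j\}}+2\varepsilon)v_j. \tag{9}$$
In particular $\varphi_i(t_j)\le2v_j$ for $i\in N_j$. Since $\varphi_i(t)/t$ is nonincreasing, $C(I_{jr})\le2V_{jr}$.

Now let $Y$ be the row containing cell $j$, and let $E\subset S_j$ have $\mu_j(E)=2dv_j<1$. On $S_j$, the density of $R$ with respect to $\mu_j$ is at least $1/d+1_{\{l=j\}}/(2d)-\varepsilon$. Hence
$$R(E)\ge(2+1_{\{l=j\}}-2d\varepsilon)v_j.$$
When we subtract this from (9), the indicators cancel. The resulting bound holds for every generator and every choice of $E$ and $W$, so
$$C\big((Y\setminus E)\cup W\big)\le\mu(Y)-2v_j+(2d+2)\varepsilon v_j. \tag{10}$$

Given $P\in M(C)$, choose $E$ where the density of $P$ in $S_j$ is smallest. Then $P(E)\le2dv_jP(S_j)=(2+w_j(P))v_j$. Choose $W$ so that $P(W)=\sum_{i\in N_j}G_{P,i}(t_j)$. Since $P(Y)=\mu(Y)$, (10) gives
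$$\sum_{i\in N_j}G_{P,i}(t_j)\le\{w_j(P)+(2d+2)\varepsilon\}v_j.$$
Divide by $v_j$, sum over $j$ and use (7). □

PROOF OF THEOREM 4.1. Suppose $\gamma(C)\le k$. List the intervals $I_{jr}$ in increasing order of $V_{jr}$, and apply Lemma 2.2 to the chain of their successive unions. By Lemma 4.1, the intervals preceding $I_{jr}$ have total capacity at most $2V_{jr}\varepsilon/(1-\varepsilon)\le4\varepsilon V_{jr}$. Using (6), we obtain one $P\in M(C)$ with
$$P(I_{jr})\ge(1/k-4\varepsilon)V_{jr}\qquad\text{for all }j,r.$$
By concavity, $G_{P,i}(t_j)\ge(1/k-4\varepsilon)v_j$ for all $j$ and all $i\in N_j$. Then (8) gives
$$nm(1/k-4\varepsilon)\le1+n(2d+2)\varepsilon.$$
Letting $\varepsilon\to0$ proves that $\gamma_d\ge nm=q^3(q+1)$.

Next suppose $D$ is 2-alternating and $D\le C\le kD$. Then $D$ is continuous. For a row or column $Y$ we have $1\le D(Y)+D(Y^c)\le C(Y)+C(Y^c)=1$. By (1),
$$D(A)+D(Y)\ge D(A\cap Y)+D(A\cup Y),\qquad D(A\cup Y)+D(Y^c)\ge1+D(A\setminus Y).$$
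Adding these and using subadditivity, we find $D(A)=D(A\cap Y)+D(A\setminus Y)$. Rows and columns separate the cells, so $D(A)=\sum_iD(A\cap S_i)$ for every subset $A$ of the table.

The intervals $I_{jr}$ and $J_{jr}$ lying in any one cell are nested. Form a chain that fills the cells one after another, passing through these intervals in each cell. Lemma 2.1 and the additivity just proved give $P\in M(D)\subset M(C)$ agreeing with $D$ on all the intervals. If $i$ is the $r$th cell of $N_j$, then (6) yields
$$G_{P,i}(\varepsilon t_j)\ge v_j/k,\qquad G_{P,i}(\varepsilon^{-r}t_j)\ge\varepsilon^{-r}v_j/k.$$
Define $p$ by $(1-p)\varepsilon+p\varepsilon^{-r}=1$, so that $0<p\le\varepsilon$. Concavity gives
$$kG_{P,i}(t_j)/v_j\ge(1-p)+p\varepsilon^{-r}=1+(1-p)(1-\varepsilon)\ge2-2\varepsilon.$$
Substituting in (8) and letting $\varepsilon\to0$ proves that $\kappa_d^-\ge2nm$. □

## 5. The matching upper bounds

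We now show that the tables of Section 4 are asymptotically the worst case.

**THEOREM 5.1.** *For every $d\ge1$, $\gamma_d\le\kappa_d^-\le2d^2$. Furthermore, for $0<\delta<1$,*
$$\gamma_d\le\frac{1+\delta}{1-\delta}\;d\left(d+4+\frac{1+2\log(d/\delta)}{\delta}\right). \tag{11}$$

The choice $\delta=d^{-1/2}$ completes (3). Together with Remark 3.1, the theorem also gives $\kappa_1^-=\gamma_1=2$.

By Lemma 3.1 we may assume that $C$ is continuous. A *polygon for $\varphi_i$* is the least nondecreasing concave function $\rho_i$ on $[0,1]$ lying above $(0,0)$ and finitely many further points $(s,y)$ with $0\le y\le\varphi_i(s)$. Its *vertices* are $0$ and the points of $(0,1)$ where its slope changes. At a vertex, $\rho_i(s)\le\varphi_i(s)$.

Let $\eta_i(t)$ be the greatest ordinate of a given point with abscissa at most $t$. Then
$$\rho_i(t)\le\eta_i(t)+\varphi_i(t)\le2\varphi_i(t). \tag{12}$$
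Indeed, either $\rho_i(t)=\eta_i(t)$, or $\rho_i(t)$ interpolates given points $(s,y)$ and $(s',y')$ with $s<t<s'$. In the latter case $\rho_i(t)\le y+(t/s')y'\le\eta_i(t)+\varphi_i(t)$.

The next lemma controls the cost of restoring total mass one.

**LEMMA 5.1.** *Let $\rho_i$ be a polygon for $\varphi_i$, $1\le i\le d$. Suppose that either*

(a) *$k=2d^2$, or*

(b) *$\sum_i\rho_i(x_i)\le LF(x)$ for all $x$, and $k=d(L+2)$.*

*Then some $G\in\mathcal G$ satisfies $kG_i\ge\rho_i$ for every $i$.*

PROOF. Call $(s,\theta)$ *admissible* for $t\in[0,1]$ if either $(s,\theta)=(t,0)$, or $s<t$ is a vertex of $\rho_i$ and $\theta=(t-s)/(1-s)$. In both cases $t=(1-\theta)s+\theta$. For real $h_i$, put
$$K_i(t,h_i)=\max\{(1-\theta)\rho_i(s)/k+\theta h_i:(s,\theta)\text{ admissible for }t\}.$$
Note that $K_i(1,h_i)=\max\{h_i,\rho_i(1)/k\}$. If $h_i\ge\rho_i(1)/k$, the graph of $K_i(\cdot,h_i)$ follows $\rho_i/k$ until it meets the tangent from $(1,h_i)$, and then follows that tangent. It is then continuous, concave and nondecreasing.

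We seek $h$ with $\sum h_i=1$ and
$$\sum_iK_i(x_i,h_i)\le F(x)\qquad\text{for all }x. \tag{13}$$
For such $h$, the inequality at $x=\mathbf 1=(1,\dots,1)$ forces $h_i\ge\rho_i(1)/k\ge0$. Thus $G_i=K_i(\cdot,h_i)$ is the required profile. By compactness of the simplex, it suffices to satisfy (13) on an arbitrary finite set of points containing $\mathbf 1$.

On such a set, (13) is a finite system of linear inequalities in $h\in\mathbb R^d$, one for each $x$ and each choice of admissible pairs. The point $h=0$ is feasible, because $\sum\rho_i(x_i)\le kF(x)$ by (4) and (12) or by (b). Every feasible point has $\sum h_i\le1$. Let $h$ maximize $\sum h_i$. We must show that the maximum is at least 1.

By linear programming duality and Carathéodory's theorem for cones, there are at most $d$ tight inequalities and multipliers $\lambda_j>0$ such that
$$\sum_j\lambda_j\theta_{ij}=1\qquad\text{for every }i.$$
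Here the $j$th inequality belongs to a point $x^j$ and admissible pairs $(s_{ij},\theta_{ij})$. Put $w_{ij}=\lambda_j(1-\theta_{ij})$ and $N=\sum_j\lambda_jF(x^j)-1$. Summing the tight inequalities with these multipliers gives
$$\sum_ih_i=1+N-\frac1k\sum_{i,j}w_{ij}\rho_i(s_{ij}). \tag{14}$$
For $G\in\mathcal G$, concavity gives $F(x^j)\ge\sum_i\{(1-\theta_{ij})G_i(s_{ij})+\theta_{ij}G_i(1)\}$. Summing with the same multipliers,
$$\sum_{i,j}w_{ij}G_i(s_{ij})\le N\qquad\text{for every }G\in\mathcal G. \tag{15}$$
It remains to bound the double sum in (14) by $kN$.

In case (a), (15) shows that $w_{ij}\varphi_i(s_{ij})\le N$ for each pair $(i,j)$. There are at most $d^2$ pairs, so (12) gives the bound $2d^2N$.

In case (b), first take the terms with $\theta_{ij}=0$. For fixed $j$, let $y_i=s_{ij}$ if $\theta_{ij}=0$, and $y_i=0$ otherwise. By (15), $\lambda_jF(y)\le N$. These terms therefore contribute at most $LN$ for each $j$, and at most $dLN$ in all. The terms with $\theta_{ij}=1$ vanish.

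Finally, suppose $0<\theta_{ij}<1$, and write $s=s_{ij}$ and $t=x_i^j$, so that $s<t<1$. Since the $j$th inequality is tight, $(s,\theta_{ij})$ attains the maximum defining $K_i(t,h_i)$. An admissible pair with first coordinate $u$ has value $h_i-(1-t)g(u)$, where
$$g(u)=\frac{h_i-\rho_i(u)/k}{1-u}.$$
Hence $g(s)\le g(u)$ for $u=t$ and for every vertex $u<t$. The line through $(s,\rho_i(s)/k)$ and $(1,h_i)$ thus lies above $\rho_i/k$ on $[0,t]$. Since it touches at $s<t$, concavity shows that it lies above on all of $[0,1]$.

The slope of this line is $\min_{[0,1)}g$, so the line does not depend on $j$. It touches the graph at no more than two vertices. Therefore, for each $i$, the remaining terms involve at most two vertices $s$. If $w$ is the total weight at one of them, (15) gives $w\rho_i(s)\le w\varphi_i(s)\le N$. These terms contribute at most $2dN$, and the total is at most $d(L+2)N$. □

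PROOF OF THEOREM 5.1. Apply Lemma 5.1(a) to the points $(l/n,\varphi_i(l/n))$, $0\le l\le n$, and let $n\to\infty$. Compactness gives $G\in\mathcal G$ with $2d^2G_i\ge\varphi_i$ for all $i$. By (4), $D_G\le C\le2d^2D_G$. With Lemma 2.2, this proves the first assertion.

For (11), we thin a given chain geometrically, as is customary for quasi-concave functions [Brudnyi and Krugljak (1991)]. Discard its sets of capacity zero. Select the first remaining set, and thereafter each first set whose capacity exceeds $1+\delta$ times that of the last one selected. Call the selected sets $A_t$, and put $x^t=x(A_t)$ and $v_t=C(A_t)$. Every set $A$ of positive capacity in the chain contains some $A_t$ with $v_t\ge C(A)/(1+\delta)$.

Choose $G^t\in\mathcal G$ with $G^t(x^t)=v_t$. Let $\rho_i$ be the polygon generated by those points $(x_i^t,G_i^t(x_i^t))$ whose ordinate is at least $\delta v_t/d$. Then
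$$\sum_i\rho_i(x_i^t)\ge(1-\delta)v_t. \tag{16}$$

Fix $x$ and put $v=F(x)$. If $\eta_i(x_i)>0$, then $\eta_i(x_i)=G_i^t(x_i^t)$ for some $t=t(i)$ with $x_i^t\le x_i$. For this $t$ we have $\delta v_t/d\le\eta_i(x_i)\le v$. The coordinates that share a value of $t$ contribute at most $\min\{v_t,G^t(x)\}\le\min\{v_t,v\}$ to $\sum_i\eta_i(x_i)$. Since $v_{t+1}>(1+\delta)v_t$,
$$\sum_i\eta_i(x_i)\le\sum_{t:\,v_t\le dv/\delta}\min\{v_t,v\}\le v\left(2+\frac1\delta+\frac{\log(d/\delta)}{\log(1+\delta)}\right).$$
Now use (4), (12) and $\log(1+\delta)\ge\delta/2$. Condition (b) of Lemma 5.1 holds with
$$L=d+2+\frac{1+2\log(d/\delta)}\delta.$$
Let $G$ be the resulting profile. By Lemma 2.1, some $P\in M(D_G)\subset M(C)$ agrees with $D_G$ on the chain. By (16),
$$d(L+2)P(A)\ge\frac{1-\delta}{1+\delta}\,C(A)$$
for every $A$ in the chain. Lemma 2.2 gives (11). □

Combining these results with Theorem 2.1 and Lemma 3.1, we obtain the following.

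**COROLLARY 5.1.** *Consider testing a continuous, coherent, $d$-symmetric capacity against an absolutely continuous simple alternative, from one observation. The smallest $k$ for which a $k$-least favorable pair always exists is $\gamma_d$. It equals 2 for $d=1$, and it is $(1+o(1))d^2$ as $d\to\infty$.*

## 6. Conclusion

For continuous capacities of the kind studied by Kadane and Wasserman, the Huber–Strassen theorem fails by a factor of at most 2, and this is sharp. Their symmetry assumption can be relaxed to any fixed number of strata with a bounded loss. The three natural measures of this loss then separate: they grow as $d+1$, $d^2$ and $2d^2$.

We have not determined $\gamma_d$ or $\kappa_d^-$ exactly for any $d\ge2$, and we have not treated Bayes' theorem for capacities. Our proofs use the disjointness of the supports of $\mu_1,\dots,\mu_d$. We do not know whether $\gamma(C)$ is bounded in terms of $d$ when $C$ is a coherent function of $d$ arbitrary nonatomic measures.
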